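\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Binary segmentation with random means]{The exact limits of binary segmentation for functional data with random mean curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many change points standard binary segmentation can recover from $n$ Hilbert space valued observations, when the segments have comparable lengths and independent Gaussian means. For functional data the critical number is $n^{3/5}$: below it the threshold $n^{1/5}$ is consistent, and above it no threshold is. We find the critical exponent in every dimension, and it is only $5/21$ for scalar data. We also obtain the exact exponents of the consistent thresholds, the localization error and the number of spurious estimates. For Gaussian perturbations of arbitrary mean curves from a Cameron--Martin ball, the critical number is $n^{1/2}$. The positive results allow dependent, non-Gaussian errors, and the negative results hold for Gaussian white noise.
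\end{abstract}
\maketitle

\section{Introduction}

Changes in the mean of a sequence of curves are commonly located by maximizing a functional CUSUM statistic, see \cite{BGHK,ARS}. When there may be several changes, the usual practice is binary segmentation \cite{Vos}: the sample is split at the maximizer, and the search is repeated on both parts until the statistic falls below a threshold.

The guarantees for this algorithm cover rather few changes. Suppose there are about $n^\omega$ of them, with jumps bounded away from zero. Venkatraman \cite{Ven} proved consistency for scalar Gaussian data when $\omega<1/8$, and Fryzlewicz \cite{Fry} states a scalar result for $\omega<1/4$. Rice and Zhang \cite{RZ}, whose paper is our starting point, treat dependent Hilbert space valued data for $\omega<1/8$, with localization error $n^{5/8+\omega}\log n$. Procedures that search over additional local intervals reach much shorter spacings \cite{Fry,WYR,KBLM}, also for functional data \cite{KDW}; see \cite{CK} for a survey. The plain algorithm nevertheless remains in wide use, and Rice and Zhang point to its good performance in high dimensions. Worst-case bounds cannot show any benefit of dimension, because every scalar example embeds in a function space.

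We therefore ask how binary segmentation behaves on typical mean curves, and whether the dimension matters. We draw the segment means independently from a Gaussian law, as in the classical Bayesian change point models \cite{Yao,BH}, and find the phase diagram with matching upper and lower exponents. For functional data with $m$ changes, the consistent thresholds are those between $m^{1/3}$ and $(n/m)^{1/2}$, up to factors $n^{o(1)}$. The algorithm thus works for $\omega<3/5$, a range that includes spacings well below $\sqrt n$, and its localization error is $m^{2/3+o(1)}$. The critical value of $\omega$ increases strictly with the dimension, starting from $5/21$. We also give a sharp smoothed analysis in the sense of \cite{ST}. We know of no earlier result of either kind for the consistency of binary segmentation.

The main obstacle is that the intervals visited by the recursion depend on the means, and a union bound over all intervals loses the exponents. Moreover the recursion tends to cut near the ends of an interval \cite{CKT}, so its tree cannot be assumed balanced. Our deterministic estimates build on the shape of the CUSUM between change points, which was studied in \cite{Ven,RZ}. The upper bound then resamples a few means at a time, in the spirit of the winner-gap argument of \cite{BV}. The lower bound counts local modifications of the data, an idea familiar from Kesten's pattern theorem \cite{Kes}.

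Section \ref{main} gives the model and the results, and Section \ref{proofs} contains the proofs.

\section{Problem Statement and Main Results}\label{main}

Let $\mathcal H$ be a real separable Hilbert space of fixed dimension $d\in\{1,2,\dots,\infty\}$, and put $1/\infty=0$. We observe
\[
X_i=\mu_j+\varepsilon_i,\qquad v_{j-1}<i\le v_j,\quad 1\le j\le m+1,
\]
where $0=v_0<v_1<\dots<v_{m+1}=n$. The jump at $v_j$ is $\Delta_j=\|\mu_{j+1}-\mu_j\|$. The CUSUM process is
\[
\mathcal S^k_{l,u}=\sqrt{\frac{u-l}{(u-k)(k-l)}}\Bigl[\sum_{i=l+1}^kX_i-\frac{k-l}{u-l}\sum_{i=l+1}^uX_i\Bigr],\qquad l<k<u.
\]
The routine BINSEG$(l,u,\xi)$ stops if $u-l\le1$ or $\max_k\|\mathcal S^k_{l,u}\|\le\xi$. Otherwise it records the smallest maximizer $k_0$ and calls BINSEG$(l,k_0,\xi)$ and BINSEG$(k_0,u,\xi)$. Let $\hat v_1<\dots<\hat v_{\hat m}$ be the output of BINSEG$(0,n,\xi)$. Raising $\xi$ can only remove estimates.

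\begin{assumption}\label{as1}
The $v_j$ are deterministic, and $m=n^{\omega+o(1)}$ with $0<\omega<1$. For a constant $A\ge1$ and an integer $\delta=\delta_n$, we have $\delta\le v_j-v_{j-1}\le A\delta$ for all $j$.
\end{assumption}

\begin{assumption}\label{as2}
We have $\mu_j=a_j+Z_j$, where the $Z_j$ are independent $N(0,Q)$ and $Q$ is a fixed injective trace class covariance operator. The $a_j$ are deterministic, may depend on $n$, and satisfy $a_j=Q^{1/2}\tilde a_j$ with $\|\tilde a_j\|\le A$.
\end{assumption}

For finite $d$ the last condition says that the $a_j$ are bounded. If the $Z_j$ are Brownian motions in $L^2[0,1]$, of any fixed amplitude, it says that the $a_j$ start at zero and have derivatives bounded in $L^2$.

\begin{assumption}\label{as3}
The errors are independent of the $Z_j$. For some deterministic $\sigma_n=n^{o(1)}$, with probability tending to one, $\|\sum_{i=l+1}^u\varepsilon_i\|\le\sigma_n\sqrt{u-l}$ for all $0\le l<u\le n$.
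\end{assumption}

By a union bound, this inequality holds whenever $\mathbb E\|\sum_{i=l+1}^u\varepsilon_i\|^p\le C_p(u-l)^{p/2}$ for every $p$. It also holds for the linear processes of \cite{RZ}, by the proof of their Lemma 3.1. We call the errors \emph{Gaussian white} if they are independent $N(0,\Sigma)$ with $\Sigma$ fixed and injective. In that case we take $\sigma_n=\log n$.

Define the event of successful recovery and an exponent $\gamma_+$ by
\[
\mathcal B_n(\xi)=\Bigl\{\hat m=m,\ \max_j|\hat v_j-v_j|\le\delta/4\Bigr\},\qquad \gamma_+=\frac{1-\omega}2-\frac\omega d .
\]
The weakest change has signal strength $\sqrt\delta\min_j\Delta_j=n^{\gamma_++o_P(1)}$. Probabilities refer to both the means and the errors.

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{as1}--\ref{as3} hold with all $a_j=0$, and put
\[
\alpha=\min\{(d+4)/3,\ 3\}.
\]
Let $\xi_n=n^{\gamma+o(1)}$ with $\gamma>0$, and let $\epsilon>0$. Each of the following holds with probability tending to one.
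\begin{enumerate}[(i)]
\item If $\gamma<\gamma_+$, every $v_j$ is within $C\xi_n^2/\Delta_j^2$ of an estimate, where $C$ is a constant, and $0\le\hat m-m\le n^{\omega-\alpha\gamma+\epsilon}$.
\item If $\gamma<\min(\gamma_+,\omega/\alpha)$ and the errors are Gaussian white, then $\hat m-m\ge n^{\omega-\alpha\gamma-\epsilon}$.
\item If $\gamma>\gamma_+$, then $\mathcal B_n(\xi_n)$ fails.
\item If $\omega/\alpha<\gamma<\gamma_+$, then $\mathcal B_n(\xi_n)$ holds and $\max_j\Delta_j^2|\hat v_j-v_j|\le n^{2\omega/\alpha+\epsilon}$. For Gaussian white errors this maximum is at least $n^{2\omega/\alpha-\epsilon}$.
\item If $\omega/\alpha>\gamma_+$ and the errors are Gaussian white, then $\mathcal B_n(\xi)$ fails for all $\xi\ge0$ simultaneously.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm2}
Suppose Assumptions \ref{as1}--\ref{as3} hold, and put $\alpha=\min\{(d+4)/3,\,2\}$. Then (i), (iii) and the first sentence of (iv) hold for every choice of the $a_j$. There is a choice of the $a_j$ for which all of (i)--(v) hold.
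\end{theorem}

The window in (iv) is nonempty exactly when $\omega<\omega^*=(1+2/d+2/\alpha)^{-1}$. Above $\omega^*$, part (v) rules out even data-driven thresholds. The values of $\omega^*$ are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cccccc}
d&1&2&3&4&5\le d<\infty&\infty\\\hline
\text{Theorem \ref{thm1}}&5/21&1/3&21/53&4/9&3d/(5d+6)&3/5\\
\text{Theorem \ref{thm2}}&5/21&1/3&3/8&2/5&d/(2d+2)&1/2
\end{array}
\]
For $d=\infty$, the thresholds $n^{1/5}$ and $n^{1/4}$ respectively work for all $\omega<\omega^*$, so $\omega$ need not be known. By (i), every $\gamma\in(0,\gamma_+)$ finds all changes with a vanishing proportion of false discoveries, even when $\omega>\omega^*$. We do not treat the boundary cases. Since we assume random means and comparable spacings, the theorems complement the worst-case results and do not contain them.

Here is an informal account of $\alpha$ in Theorem \ref{thm1}. A spurious estimate arises when the CUSUM is so flat on a segment that the noise moves its maximizer away from both ends. About $m/K$ splits have $K$ or more segments on each side. At such a split, the slope is small enough with probability about $1/\xi_n$. The curvature due to the CUSUM weight is small enough only if $K\ge\xi_n^{2/3}$. The norm adds curvature in $d-1$ further directions, which is small enough with probability about $\min(1,\sqrt K/\xi_n)^{(d-1)/2}$. Maximizing over $K$ gives $m\xi_n^{-\alpha}$, and the dominant $K$ switches from $\xi_n^{2/3}$ to $\xi_n^2$ at $d=5$.

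\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{proofs}

Throughout, $\eta>0$ is a sufficiently small constant and $n$ is large. Positive constants $c,C$ may depend on the fixed parameters and on $\eta$, except that $C$ does not depend on $\eta$ in products $C\eta$. We write w.h.p.\ for ``with probability tending to one''. The case $a_j\equiv0$ is called \emph{centered}.

We measure time in units of $\delta$. Put $N=n/\delta\asymp m$, $t_j=v_j/\delta$, $\zeta=\xi_n/\sqrt\delta$ and $\nu=\sigma_n/\sqrt\delta$. Segment $j$ is $[t_{j-1},t_j]$, and its length lies in $[1,A]$. At grid points $t\in\delta^{-1}\mathbb Z$ write
\[
S(t)=\delta^{-1}\sum_{i\le t\delta}X_i=M(t)+E(t),
\]
where $M(0)=0$ and $M$ is continuous with slope $\mu_j$ on segment $j$. Arguments of functions involving $E$ are always grid points. For $I=[l,u]$ let $\bar X_I=(S(u)-S(l))/(u-l)$ and
\begin{gather*}
Y_I(t)=S(t)-S(l)-(t-l)\bar X_I,\qquad w_I(t)=\sqrt{\frac{(t-l)(u-t)}{u-l}},\qquad r_I(t)=\min(t-l,u-t),\\
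g_I=\max_{l<t<u}\frac{\|Y_I(t)\|}{w_I(t)},\qquad \Gamma_I(t)=g_Iw_I(t)-\|Y_I(t)\|\ge0 .
\end{gather*}
The CUSUM equals $\sqrt\delta\,Y_I/w_I$, so the algorithm compares $g_I$ with $\zeta$. We drop the subscript $I$ when it is clear. Direct calculation gives
\begin{equation}\label{w}
r/2\le w^2\le r,\qquad |w'|\le\frac1{2w},\qquad w''=-\frac1{4w^3},\qquad Y(t)=w(t)^2(\bar X_{[l,t]}-\bar X_{[t,u]}).
\end{equation}

Run the recursion without a threshold. The intervals visited are the \emph{nodes} of a tree. The point $\tau$ at which a node $I$ is split is its \emph{cut}, with \emph{scale} $r_I(\tau)$ and \emph{direction} $Y_I(\tau)/\|Y_I(\tau)\|$. The cuts made by the thresholded algorithm are \emph{accepted}, and the nodes at which it stops are \emph{leaves}. Of any two cuts, one lies outside the interior of the other's node. Hence
\begin{equation}\label{count}
\text{cuts of scale at least $K$ are at least $K$ apart, and there are at most $N/K$ of them.}
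\end{equation}

We use the following resampling device twice. Let $U\subset[0,N]$ be an open interval, and let $\phi\not\equiv0$ be continuous, zero outside $U$, and linear with slope $\phi_j$ on each segment $j$. Put $\kappa=1/\sum\phi_j^2$ and $z=\kappa\sum\phi_jZ_j$. Then
\begin{equation}\label{dev}
S=S^\circ+z\phi,\qquad z\sim N(0,\kappa Q),
\end{equation}
where $S^\circ$ is a function of the errors and of the $Z_j-\phi_jz$. These variables, which we call the \emph{remainder}, are independent of $z$. The \emph{chain} of $U$ starts at $J_0=[0,N]$. To obtain $J_{i+1}$, split $J_i$ at the smallest maximizer of its CUSUM norm outside $U$, and keep the part containing $U$. The chain and these outside maxima depend only on the remainder. The nodes containing $U$ form an initial part of the chain, and the last of them is cut in $U$.

Let $e_1,e_2,\dots$ be an eigenbasis of $Q$, and let $P$ be the projection on $e_1,\dots,e_D$. Here $D=d$ if $d<\infty$. Otherwise we fix $D\ge4/\eta$ with $\tr((1-P)Q)\le\eta^2$. Let $G$ be the contribution of the $Z_j$ to $M$.

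\begin{lemma}\label{good}
The event $\mathcal A_n$ on which the following hold has probability tending to one.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\|E(t')-E(t)\|\le\nu\sqrt{t'-t}$ for all $t<t'$.
\item For all real $t<t'$ in $[0,N]$, $\|G(t')-G(t)\|\le C\sqrt{(t'-t)\log n}$. The same holds for $(1-P)G$ with $C\eta$ in place of $C$.
\item If $d=\infty$, then $\|PY_I(t)\|\ge n^{-\eta}w_I(t)$ whenever $r_I(t)\ge3A$.
\item $g_I\ge n^{-\eta}$ whenever $|I|\ge\log n$.
\end{enumerate}
Moreover, under (A1), every $t_j$ in the interior of $I$ satisfies
\begin{equation}\label{second}
\Delta_j\min(1,r)\le6(g_I+\nu)\sqrt r,\qquad r=r_I(t_j).
\end{equation}
\end{lemma}

\begin{proof}
(A1) is Assumption \ref{as3}. With $h=\min(1,r)$, the vector $Y(t_j-h)-2Y(t_j)+Y(t_j+h)$ has norm at least $h\Delta_j-2\nu\sqrt h$ and at most $4g_I\sqrt{2r}$. This gives \eqref{second}.

An increment of $G$ is $N(0,\kappa Q)$ with $\kappa\le A(t'-t)$, and $\Pr(\|Z_1\|^2>y\tr Q)\le2e^{-y/4}$. A union bound gives (A2) at the points $t_j$, and piecewise linearity extends it to all points. The argument for $(1-P)G$ is the same.

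If $r_I(t)\ge3A$, whole segments cover at least a third of each of $[l,t]$ and $[t,u]$. Given the errors, $Y_I(t)/w_I(t)$ is then Gaussian with covariance at least $Q/3$. So each of the at most $n^3$ inequalities in (A3) fails with probability at most $Cn^{-\eta D}\le Cn^{-4}$.

Alternate jumps are independent, and $\Pr(\Delta_j\le n^{-\eta/2})\le Cn^{-\eta/2}$. So w.h.p.\ any $\lceil10/\eta\rceil$ consecutive jumps include one larger than $n^{-\eta/2}$. Applying \eqref{second} to such a jump with $1\le r\le C$ gives (A4).
\end{proof}

Let $Y_I^a$ be the contribution of the $a_j$ to $Y_I$. On $\mathcal A_n$, the last identity in \eqref{w} yields
\begin{equation}\label{size}
\|Y_I^a\|\le Cw_I^2,\qquad\|Y_I-Y_I^a\|\le Cw_I\sqrt{\log n},\qquad\|(1-P)(Y_I-Y^a_I)\|\le C\eta\,w_I\sqrt{\log n}.
\end{equation}

\begin{lemma}\label{flat}
Assume (A1). Let the cut $\tau$ of a node $I$ lie in segment $j$, at distance $x$ from the nearer end $t_i$ of that segment. Let $r$ and $\theta$ be its scale and direction, and let $g=g_I$.
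\begin{enumerate}[(a)]
\item If $r\ge A$, then $\Gamma_I(t)\le\nu\sqrt A$ for some $t\in\{t_{j-1},t_j\}$.
\item Suppose that $x>0$ and that $g/\nu$ exceeds a large enough constant. Then $t_i$ is interior to $I$, and $\Delta_i\sqrt x\le C\nu\max(1,r)^2$. If also $r\ge A$, then
\[
g\le Cr^{3/2}\nu/\sqrt x\qquad\text{and}\qquad gw(t)-\ip{Y(t)}\theta\le C\nu/\sqrt x\quad\text{for }t=t_{j-1},t_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi(h)=gw(\tau+h)-gw(\tau)-h\ip{\mu_j-\bar X_I}\theta$ is concave, and $\psi(0)=0$. When $\tau+h$ lies in both $I$ and segment $j$, $\psi(h)$ differs by at most $\nu\sqrt{|h|}$ from $gw(\tau+h)-\ip{Y(\tau+h)}\theta$, which is at least $\Gamma_I(\tau+h)\ge0$. Since $\psi\le0$ on one side of $0$, part (a) follows.

Put $x_0=\min(x,r)$. Concavity and $\psi(\pm x_0)\ge-\nu\sqrt{x_0}$ give $|\psi'(0)|\le\nu/\sqrt{x_0}$. Let $h$ be the minimum of $r$ and the distance from $\tau$ to the farther end of the segment. Then $h\ge x_0$ and $h\ge\min(1,r)/2$. Moving by $h$ toward that end and using \eqref{w}, we get
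\[
-\nu\sqrt h\le\frac{h\nu}{\sqrt{x_0}}-\frac{gh^2}{8(2r)^{3/2}},\qquad\text{and so}\qquad g\sqrt{x_0}\le C\nu\sqrt r\max(1,r).
\]
If $x>r/2$, then $r<A$ and $x_0>r/2$, so $g\le C\nu$, which is excluded. Thus $x_0=x\le r/2$. Now \eqref{second} gives $\Delta_i\le Cg\sqrt r/\min(1,r)$, and the bounds on $\Delta_i\sqrt x$ and $g$ follow. The last bound holds because $\psi$ lies below its tangent at $0$.
\end{proof}

Call a cut $\tau$ of a node with $g_I>\zeta$ \emph{accurate} if $\Delta_i^2|\tau-t_i|\le\zeta^2/100$ for some $1\le i\le m$, and \emph{inaccurate} otherwise.

\begin{lemma}\label{screen}
Let $0<\gamma<\gamma_+$. W.h.p.\ $\min_j\Delta_j\ge\zeta\log n$, every $t_j$ with $1\le j\le m$ is within $C\zeta^2/\Delta_j^2$ of an accepted cut, and $\hat m-m$ lies between $0$ and the number of inaccurate cuts.
\end{lemma}

\begin{proof}
We have $\nu=o(\zeta)$ and $\zeta\le m^{-1/d}n^{-c}$. The first claim follows since $\Pr(\Delta_j\le y)\le C_ky^k$ for every finite $k\le d$.

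Suppose $t_j$ is interior to a leaf $I$. If $r_I(t_j)\le A+1$, then \eqref{second} gives $r_I(t_j)\le C\zeta^2/\Delta_j^2=o(1)$. If $r_I(t_j)>A+1$, the first change point at or after $l+1$ has $r_I\in[1,A+1]$, which we have just excluded. This proves the second claim, and hence $\hat m\ge m$.

It remains to show that two cuts cannot be accurate for the same $t_i$. If they were, one of them, say the cut $\tau$ of $I=[l,u]$, would have scale $r\le\zeta^2/(50\Delta_i^2)=o(1)$. By symmetry let $r=\tau-l$. Put $t=\min(u,l+h)$ for a grid number $h\in[1/4,1/2]$. Then $\|Y(t)\|/(t-l)\le2g_I$, and $[l,t]$ contains no change point other than $t_i$. Therefore
\[
\|Y(\tau)\|/r\le2g_I+\|\bar X_{[l,\tau]}-\bar X_{[l,t]}\|\le2g_I+\Delta_i+2\nu/\sqrt r .
\]
Multiplying by $\sqrt{2r}$ gives $g_I\le o(g_I)+\zeta/5+3\nu$, contrary to $g_I>\zeta$.
\end{proof}

\begin{lemma}\label{upper}
Let $0<\gamma<\gamma_+$. Take $\alpha$ from Theorem \ref{thm1} in the centered case, and from Theorem \ref{thm2} in general. For each $\epsilon>0$, w.h.p.\ there are at most $n^{\omega-\alpha\gamma+\epsilon}$ inaccurate cuts.
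\end{lemma}

\begin{proof}
Put $s=(\nu/\zeta)\log n=n^{-\gamma+o(1)}$ and $q=n^{6\eta}s^\alpha$. By Markov's inequality it suffices to show, for each dyadic $K$, that the expected number of inaccurate cuts of scale in $[K,2K)$, counted on $\mathcal A_n$, is at most $CNq$. Here Lemma \ref{flat}(b) restricts us to $c\sqrt{\zeta/\nu}\le K\le N$. By \eqref{count} we may also assume $Kq\le1/2$.

On $\mathcal A_n$ all jumps are $O(\sqrt{\log n})$, so an inaccurate cut has $\nu/\sqrt x=o(s)$. If it lies in segment $j$, then Lemma \ref{flat}(b) and (A4) give
\begin{equation}\label{inacc}
n^{-\eta}\le g_I\le sK^{3/2},\qquad g_Iw(t)-\ip{Y_I(t)}\theta\le s\quad(t=t_{j-1},t_j).
\end{equation}

\emph{Step 1: one node controls all the others.} Fix $2\le j\le m$. Apply \eqref{dev} with $U=(t_{j-2},t_{j+1})$, $\phi(t_{j-1})=-1$ and $\phi(t_j)=1$, so that $\kappa\asymp1$. Fix the remainder. Let $\mathcal Z$ be the set of $z$ for which $\mathcal A_n$ holds and segment $j$ contains an inaccurate cut of scale in $[K,2K)$. Suppose $\mathcal Z\neq\emptyset$.

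The node of such a cut belongs to the chain of $U$. Let $I$ be the earliest member of the chain that occurs in this way. Among the $z\in\mathcal Z$ for which it occurs, choose $z_1$ with $g_I(z_1)$ within $s/\sqrt N$ of the supremum. Let $\tau$ and $\theta$ be the cut and direction of $I$ at $z_1$, and let $Y=Y_I(\tau)$ at $z_1$. By \eqref{inacc}, $1\le\|Y\|\le CsK^2$. Define
\[
\mathcal T=\{z:\ g_I(z)\le g_I(z_1)+s/\sqrt N\}.
\]
If $z\in\mathcal Z$ belongs to a later member of the chain, then $g_I(z)$ equals the maximum outside $U$, which is at most $g_I(z_1)$. Thus $\mathcal Z\subset\mathcal T$. If $z\notin\mathcal T$, then $g_I(z)$ exceeds the maximum outside $U$, so $I$ or an earlier member is a node that is cut in $U$. That cut has scale at least $K-3A\ge K/2$.

We show below that $\pi=\Pr(z\in\mathcal T)\le Kq$. Since $Kq\le1/2$, it follows that
\[
\Pr(z\in\mathcal Z)\le2Kq\,\Pr(U\text{ contains a cut of scale at least }K/2\mid\text{remainder}).
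\]
Take expectations and sum over $j$. A cut lies in at most three of the sets $U$, so by \eqref{count} the sum is at most $12Nq$, as required.

\emph{Step 2: the shape of $\mathcal T$.} Passing from $z_1$ to $z$ adds $z-z_1$ to $Y_I(t_j)$ and subtracts it from $Y_I(t_{j-1})$. For $z\in\mathcal T$, \eqref{inacc} shows that at each of these points the new norm exceeds the old $\theta$-component by at most $2s$. Hence $|\ip{z-z_1}\theta|\le2s$. The old and new values $V$ of $Y_I(t_j)$ then both satisfy $\|V\|-\ip V\theta\le4s$ and $\|V\|\le C\|Y\|$. Their components orthogonal to $\theta$ therefore have squared norm at most $Cs\|Y\|$. So
\[
\mathcal T\subset\{z:\ |\ip{z-z_1}\theta|\le2s,\ \|z-z_1\|^2\le Cs\|Y\|\}.
\]

\emph{Step 3: the measure of $\mathcal T$.} If $d<\infty$, we obtain $\pi\le Cs\min(1,s\|Y\|)^{(d-1)/2}$. Also $K\ge(sn^\eta)^{-2/3}$ by \eqref{inacc}. In the centered case $\|Y\|\le C\sqrt{K\log n}$. For $d\ge5$ this gives $\pi\le Cs^3K\log n$, and for $d\le4$ it gives
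\[
\pi/K\le n^{o(1)}s^{(d+1)/2}K^{(d-5)/4}\le n^\eta s^{(d+4)/3}.
\]
For general $a_j$, the bound $\|Y\|\le CsK^2$ gives $\pi\le Cs^2K$ if $d\ge2$, while $\pi/K\le Cs/K\le n^\eta s^{5/3}$ if $d=1$.

Let $d=\infty$. If $s\|Y\|\le n^{-\eta}$, projecting by $P$ gives $\pi\le Cn^{-\eta D/2}\le Cn^{-2}\le Kq$. Assume then that $s\|Y\|>n^{-\eta}$. We have $\pi\le Cs\|Y\|/\|Q^{1/2}Y\|$, and $\|Q^{1/2}Y\|\ge cn^{-\eta}\sqrt K$ by (A3). In the centered case this gives
\[
\pi\le n^{2\eta}s\le n^{4\eta}s^3\|Y\|^2\le n^{5\eta}s^3K.
\]
In general, Assumption \ref{as2} gives $Y^a_I(\tau)=Q^{1/2}\tilde Y$ with $\|\tilde Y\|\le CK$, so $\|Y_I^a(\tau)\|^2\le CK\|Q^{1/2}Y_I^a(\tau)\|$. By \eqref{size},
\[
\|Y\|^2\le CK\bigl(\|Q^{1/2}Y\|+\sqrt{K\log n}\bigr)\le n^{2\eta}K\|Q^{1/2}Y\|.
\]
Hence $\pi\le Cn^{2\eta}sK/\|Y\|\le Cn^{3\eta}s^2K$. In every case $\pi\le Kq$.
\end{proof}

\begin{lemma}\label{miss}
If $\gamma>\max(0,\gamma_+)$, then w.h.p.\ some change point has no accepted cut within distance $1/4$.
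\end{lemma}

\begin{proof}
Work on $\mathcal A_n$. If $d=\infty$, then $\zeta\ge n^c$. By \eqref{size} accepted cuts have scale at least $c\zeta^2$, so $\hat m=o(m)$ by \eqref{count}.

Let $d<\infty$ and $y=m^{-1/d}\log n=o(\zeta)$. List the vectors $\pm3\sqrt d\,e_k$ as $f_1,\dots,f_{2d}$. Consider the event that $\|\mu_j\|\le1$, $\Delta_j\le y$, and both vectors $M(t_{j\pm(i+1)})-M(t_j)$ are within $1$ of $f_i$ for each $i\le2d$. It involves $4d+2$ consecutive means and has probability at least $cy^d$. Since $my^d\to\infty$, w.h.p.\ it occurs for some $j$.

Suppose a cut $\tau$ of a node $I$, with scale $r$ and direction $\theta$, has $|\tau-t_j|\le1/4$. We have $\ip{Y(t)}\theta\le g_Iw(t)$, with equality at $\tau$. As $w$ is concave, $\ip{S(t)-S(\tau)}\theta\le b(t-\tau)$ on $I$ for some real $b$. So the left side is nonpositive on one side of $\tau$. But $\ip{f_i}\theta\ge3$ for some $i$, so it is positive at both points $t_{j\pm(i+1)}$. Thus $r\le C$.

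Take a grid number $h\le\min(r,1/2)$ with $h\asymp r$. The second difference at $\tau$ with step $h$ gives
\[
-h\Delta_j-2\nu\sqrt h\le g_I\bigl(w(\tau+h)+w(\tau-h)-2w(\tau)\bigr)\le-cg_I\sqrt h .
\]
So $g_I\le C(y+\nu)=o(\zeta)$, and $\tau$ is not accepted.
\end{proof}

We turn to the existence of spurious estimates. From here until the final proof, the errors are Gaussian white. Put $\lambda=\sqrt{\eta\log n}$ and $L=\lceil n^\eta\rceil$. The next lemma takes the place of a bound on the depth of the tree.

\begin{lemma}\label{path}
In the centered case, w.h.p.\ every sequence of nodes, each a child of the previous one and each with $g_I\ge2\lambda$, has at most $L$ members.
\end{lemma}

\begin{proof}
Work on $\mathcal A_n$. Call an interval $J$ \emph{heavy} if $\sqrt{|J|}\,\|\bar X_J\|\ge\lambda$. Since $\max_j\|\mu_j\|\le C\sqrt{\log n}$, heavy intervals have length at least $c$. Put $\Lambda=e^{\sqrt{\log n}}$ and $k=\lceil\log n\rceil$. We claim that w.h.p., for all $i\ge-1$, no interval of length $\Lambda^{i+2}$ contains $k$ nonoverlapping heavy intervals of length at least $\Lambda^i$.

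From $k$ such intervals we could select $p=\lceil\sqrt{\log n}\rceil$ that are more than $A$ apart. Shrink each to the largest subinterval $J'$ with endpoints in $(\Lambda^i/\log n)\mathbb Z$. By (A1) and (A2), the increment of $G$ over $J'$ has norm at least $\lambda\sqrt{|J'|}/2$. For fixed subintervals these $p$ events are independent, and each has probability at most $n^{-c}$. The union bound is $n^2(C\Lambda^4n^{-c}\log^2n)^p\le n^{-1}$ for each $i$ with $\Lambda^i\le N$, which proves the claim.

A \emph{run} is a sequence of heavy intervals placed end to end. We show by induction that a run whose members are shorter than $\Lambda^i$ has fewer than $k^{i+1}$ members and total length at most $2k\Lambda^i$. For $i=-1$ the run is empty. In a run with members shorter than $\Lambda^{i+1}$, any $k$ successive members of length at least $\Lambda^i$ would span at most $k\Lambda^{i+1}+2k^2\Lambda^i\le2k\Lambda^{i+1}\le\Lambda^{i+2}$. So there are fewer than $k$ such members. The others form at most $k$ runs covered by the induction hypothesis, and both bounds follow. In particular every run has at most $k^{\sqrt{\log n}+2}=n^{o(1)}$ members.

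In a sequence as in the lemma, at most $C\log^3n$ steps discard more than a fraction $1/\log^2n$ of the node. If any other step discards $J$, then \eqref{w}, (A1) and (A2) give $2\lambda\le\sqrt{|J|}\,\|\bar X_J\|+o(1)$, so $J$ is heavy. Between steps of the first kind, the discarded pieces form one run on each side. So the sequence has $n^{o(1)}$ members.
\end{proof}

Now fix $x=x_n\le1/3$, and redefine $s=(x\delta)^{-1/2}$. Suppose that $s=n^{-\gamma'+o(1)}$ with $0<\gamma'<\omega/\alpha$. We treat three cases together.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{llcccc}
&\text{model}&\alpha&K&R&p_0\\\hline
\text{I}&\text{centered, }d\le4&(d+4)/3&s^{-2/3}\log n&s^{1/3}&sR^{d-1}\\
\text{II}&\text{centered, }d\ge5&3&s^{-2}\log^4n&\log n&s\\
\text{III}&\text{means \eqref{takagi}, }d\ge2&2&s^{-1}\log^4n&\log n&s
\end{array}
\]
In each case $p_0/K=s^\alpha n^{o(1)}$, and both $K$ and $N/K$ grow polynomially. In Case III we use a truncated Takagi function. With $k=\lceil\log_2N\rceil$,
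\begin{equation}\label{takagi}
F(t)=\frac1{k+1}\sum_{i=0}^k\operatorname{dist}(t,2^i\mathbb Z),\qquad a_j=\frac{F(t_j)-F(t_{j-1})}{t_j-t_{j-1}}\,Q^{1/2}e_1 .
\end{equation}
Assumption \ref{as2} holds because $F$ is $1$-Lipschitz.

An index $j$ is \emph{exposed} at a node $I\ni t_j$ if $r=r_I(t_j)\ge K$ and
\begin{enumerate}[label=(E\arabic*)]
\item the cut of $I$ is within $A$ of $t_j$, and $\Gamma_I(t_j)\le1$;
\item $R^2/s\le\|Y_I(t_j)\|\le sr^2$ and $\|PY_I(t_j)\|\ge\|Y_I(t_j)\|/2$;
\item $\Gamma_J(t_j)\ge\log^2n$ for every node $J\supsetneq I$.
\end{enumerate}

\begin{lemma}\label{exposed}
In each of Cases I--III, w.h.p.\ at least $n^{-C\eta}N/K$ indices are exposed.
\end{lemma}

\begin{proof}
Work on $\mathcal A_n$. We will specify deterministic nonoverlapping \emph{blocks} of length at least $2K$. Call the cut of a node $I$ \emph{prompt} if its scale is at least $2K$ and it lies in a block with the following property: $I$ does not contain the block, and at most $L$ ancestors of $I$ fail to contain it. By Lemma \ref{flat}(a), we can attach to each prompt cut an index $j$ satisfying (E1), with $r_I(t_j)\ge K$. Distinct cuts receive distinct indices.

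\emph{Step 1: prompt cuts satisfying (E2) in Cases I and II.} Let $H=\lceil4LK\rceil$, and use consecutive blocks of length $8H$. Place the origin at the left end of a block, and consider the event
\[
\|M(iH-H)-2M(iH)+M(iH+H)\|\ge30\lambda\sqrt H\qquad\text{for }i=2\text{ and }i=6.
\]
These vectors are independent, also across blocks, and each is $N(0,\kappa Q)$ with $\kappa\ge H$. So the event has probability at least $n^{-C\eta}$, and w.h.p.\ it holds in at least $n^{-C\eta}N/K$ blocks.

Take such a block. The smallest node containing it is cut in its interior. By symmetry, suppose the cut is in $(0,4H]$. Starting from the right child, follow the nodes that contain $[5H,7H]$. Their left endpoints lie in the block, so $w\le\sqrt{8H}$ on $[5H,7H]$. The second difference at $6H$ gives $4g_I\sqrt{8H}\ge29\lambda\sqrt H$, and so $g_I\ge2\lambda$. By Lemma \ref{path} there are at most $L$ of these nodes.

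One of them has a cut in $(4H,8H)$ of scale at least $H/(2L)\ge2K$. Otherwise each step would remove at most $H/(2L)$ from $[4H,8H]$. The last node would then contain $[4.5H,7.5H]$, and its cut, which lies in $(5H,7H)$, would have scale at least $H/2$, a contradiction. The cut just found is prompt. Its index satisfies $\|Y_I(t_j)\|\ge\lambda w_I(t_j)\ge\sqrt K\ge R^2/s$. The other parts of (E2) follow from \eqref{size}, because $K^{3/2}\ge s^{-1}\log^{3/2}n$ and $C\eta\le\sqrt\eta/2$.

\emph{Step 2: the same in Case III.} Use the single block $[0,N]$. A node with $|I|\ge K$ contains a dyadic interval of length $2^i\ge|I|/4$. The second difference of $F$ over its endpoints and midpoint is $-2^i/(k+1)$. Since $M=G+FQ^{1/2}e_1+O(1)$, we get $g_I\ge c\sqrt{|I|}/\log n$. By \eqref{size} the cut of $I$ has scale at least $c|I|/\log^2n$. Hence all these nodes have depth $O(\log^3n)$. There are at least $N/(K\log^3n)-2$ nodes of length at least $K\log^3n$ besides the root, and their cuts are prompt. With $r=r_I(t_j)$, their indices satisfy $cr/\log n\le\|Y_I(t_j)\|\le Cr$. Together with \eqref{size} and $(1-P)a_j=0$, this gives (E2).

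\emph{Step 3: few prompt cuts violate (E3).} Partition $[0,N]$ into $O(N/K)$ \emph{cores} of length at most $K/4$. By \eqref{count}, each core contains the point $t_j$ of at most one prompt cut. Fix a core whose open $K/2$-neighborhood $U$ lies in $[0,N]$; no other core is relevant. Apply \eqref{dev} with $\phi=1$ on the core and slopes $O(1/K)$, so that $\kappa\ge cK$. Fix the remainder.

The node of a prompt cut attached to this core is a member $J_i$ of the chain of $U$. The set $U$ meets at most two blocks, and the first member not containing a given block is determined by the remainder. So there are at most $2(L+1)$ possible values of $i$. For each of them, let $\mathcal C_i$ be the set of $z$ such that, for all $i'<i$, the CUSUM norm of $J_{i'}$ on the core does not exceed its maximum outside $U$. This set is an intersection of balls, hence convex, and it contains $z$ whenever $J_i$ is a node.

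Suppose (E3) fails at an ancestor $J$. Choose a unit vector $\theta$ with $\ip{Y_J(t_j)}\theta=\|Y_J(t_j)\|$. Then $|\ip\theta{e_k}|\ge n^{-2\eta}$ for some $k\le D$. For $d=\infty$ this follows from (A3), \eqref{size} and $(1-P)a_j=0$. Thus one of the points $z\pm n^{3\eta}e_k$ is outside $\mathcal C_i$, while $z\in\mathcal C_i$. A line parallel to $e_k$ meets $\mathcal C_i$ in an interval. The $k$th coordinate of $z$ is independent of the others and has density at most $C/\sqrt K$. So this situation has probability at most $Cn^{3\eta}/\sqrt K$.

The expected number of prompt cuts violating (E3) on $\mathcal A_n$ is therefore at most $Cn^{4\eta}K^{-1/2}N/K$. For small $\eta$ this is negligible compared with the number found in Steps 1 and 2, and Markov's inequality finishes the proof.
\end{proof}

Call a cut \emph{spoiled} if its scale is at least $A+1$, it is at distance at least $x$ from both ends of its segment, and the jumps at both ends are at least $1/(2A)$. This definition does not involve the threshold.

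\begin{lemma}\label{lower}
In each of Cases I--III and for each $\epsilon>0$, w.h.p.\ there are at least $n^{\omega-\alpha\gamma'-\epsilon}$ spoiled cuts.
\end{lemma}

\begin{proof}
We may assume $\epsilon<\omega-\alpha\gamma'$. Put $T=\lceil n^{\omega-\alpha\gamma'-\epsilon}\rceil$. Order the nodes, and their cuts, by depth and then from left to right. Let $\mathcal E_j$ be the event that $\mathcal A_n$ holds, $j$ is exposed, and fewer than $T$ cuts are spoiled. Let $\mathcal F_j$ be the event that one of the first $T$ spoiled cuts lies in segment $j+1$. We prove that
\begin{equation}\label{switch}
\Pr(\mathcal F_j)\ge n^{-\eta}p_0\Pr(\mathcal E_j).
\end{equation}
Since $\sum_j\Pr(\mathcal F_j)\le T$, Lemma \ref{exposed} then bounds the probability of fewer than $T$ spoiled cuts by $o(1)+n^{C\eta}TK/(Np_0)$. This tends to zero when $\eta$ is small compared with $\epsilon$.

Let $W\ge2A^2$ be an integer constant, chosen in Step 3, and let $U=(t_{j-W},t_{j+W})$. Constants may now depend on $W$, except those written $C_0$. Condition on $M$ outside $U$ and on $E$ outside $(t_j,t_{j+1})$. We prove \eqref{switch} for the conditional law. What remains random is a \emph{configuration}, consisting of the $M(t_i)$ with $|i-j|<W$ and an independent Gaussian bridge $B$. Here $B$ is $E$ minus its linear interpolation on segment $j+1$. A configuration is \emph{tame} if the means in $U$ have norm at most $\log^{3/2}n$ and (A1) holds with $4\nu$ in place of $\nu$. All configurations in $\mathcal E_j$ are tame. We may assume there is one. Fix it as a reference, and let $I$ be a node at which it exposes $j$.

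\emph{Step 1: stability and linearization.} Let $J\supsetneq I$ be a node in the reference configuration. In a tame configuration and for $t\in U$, the vector $Y_J(t)$ is within $O(\log^{3/2}n)$ of the reference value of $Y_J(t_j)$. That value has norm $O(r_J(t_j))$, and $w_J(t)/w_J(t_j)=1+O(1/r_J(t_j))$. By (E3), $\|Y_J(t)\|/w_J(t)$ stays below the reference value of $g_J$, which is attained outside $U$. So in all tame configurations the ancestors of $I$ are cut at the same points, outside $U$, and $I$ is a node.

This has two consequences. First, every configuration in $\mathcal E_j$ exposes $j$ at the same node $I$. Indeed, two different such nodes would be nested, and the larger would always be cut outside $U$, contrary to (E1). Second, every node preceding $I$ is an ancestor of $I$ or does not overlap it. So the preceding cuts, and whether they are spoiled, are the same in all tame configurations. It follows that $\mathcal F_j$ holds in every tame configuration in which the cut of $I$ is spoiled.

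Put $r=r_I(t_j)$, $\rho(t)=w_I(t_j)/w_I(t)$ and $V=\rho Y_I$, so that the cut of $I$ maximizes $\|V\|$. By \eqref{w}, $\rho'=O(1/r)$ and $\rho''=O(1/r^2)$ on $\overline U$. Let $Y^0$ be the reference value of $Y_I(t_j)$, so $s^{-1/3}\le\|Y^0\|\le Cr$. Define
\begin{gather*}
\theta=Y^0/\|Y^0\|,\qquad b=\bar X_I-\rho'(t_j)Y^0=O(1),\qquad \chi_0=\max_{t\notin U}\|V(t)\|,\\
\chi(t)=\ip{Y_I(t_j)+M(t)-M(t_j)-(t-t_j)b}\theta .
\end{gather*}
The quantities $\theta$, $b$, $\chi_0$ and $\chi(t_{j\pm W})$ do not depend on the configuration.

In a tame configuration, $V=Y^0+O(\log^2n)$ on $\overline U$. On a ball of that radius around $Y^0$, the gradient of the norm is $\theta+O(n^{-c})$. Write $V(t)-V(t')=\rho(t)(Y_I(t)-Y_I(t'))+(\rho(t)-\rho(t'))Y_I(t')$. For $t,t'\in\overline U$ we obtain
\begin{equation}\label{lin}
\begin{gathered}
\|V(t)\|=\chi(t)+o(1),\\
\|V(t)\|-\|V(t')\|=\chi(t)-\chi(t')+O\bigl(n^{-c}|t-t'|+\nu\sqrt{|t-t'|}\bigr).
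\end{gathered}
\end{equation}
In particular $\chi(t_{j\pm W})\le\chi_0+o(1)$. Also $\|P\theta\|\ge1/2$ by (E2). Hence $\ip{Q\theta}\theta\ge c$ and $\ip{\Sigma\theta}\theta\ge c$, with $c$ independent of $W$, because both forms are weakly lower semicontinuous and positive on the weakly compact set $\{\|\theta\|\le1,\ \|P\theta\|\ge1/2\}$.

We now reveal the configuration in four stages.

\emph{Step 2: raising $t_j$.} On $\mathcal E_j$, (E1), (A2) and \eqref{lin} give
\[
\chi(t_j)\ge\chi_0-2,\qquad\|M(t_j)-M(t_{j\pm W})\|\le C_0\sqrt{W\log n}.
\]
These conditions involve only $M(t_j)$. Its law is Gaussian with covariance $\kappa Q$, $\kappa\ge1$, and its mean is within $O(1)$ of a convex combination of $M(t_{j\pm W})$. Translate the set they define by $4Q\theta/\ip{Q\theta}\theta$. By the Cameron--Martin formula, its probability is multiplied by at least $e^{-C\sqrt{\log n}}$. So with probability at least $n^{-o(1)}\Pr(\mathcal E_j)$,
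\[
\chi(t_j)\ge\chi_0+2,\qquad\|M(t_j)-M(t_{j\pm W})\|\le2C_0\sqrt{W\log n}.
\]
Fix such a value of $M(t_j)$. Put $Y=Y_I(t_j)$ and $\theta_1=Y/\|Y\|=\theta+O(n^{-c})$.

\emph{Step 3: flattening segment $j+1$.} Let $\bar e=o(1)$ be the average error on this segment, which is fixed by the conditioning, and put
\[
y=\mu_{j+1}+\bar e-\bar X_I+\rho'(t_j)Y=\mu_{j+1}-b+o(1).
\]
Given $M(t_j)$ and $M(t_{j+W})$, the vector $y$ is Gaussian with covariance $\kappa Q$, $\kappa\in[1/2,1]$, and its mean has norm at most $C_0\sqrt{(\log n)/W}$. Therefore
\begin{equation}\label{slab}
|\ip y{\theta_1}|\le s\qquad\text{and}\qquad\|y\|\le R
\end{equation}
with probability at least $cn^{-C_0/W}p_0$. In Case I this follows by bounding the density of $y$ below on a set of volume at least $csR^{d-1}$. In the other cases it follows by bounding the density of $\ip y{\theta_1}$ below, since $\Pr(\|y\|>\log n)\le e^{-c\log^2n}$. Choose $W$ so that $C_0/W\le\eta/2$, and fix $y$ satisfying \eqref{slab}.

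On segment $j+1$ we have $V=V^\flat+\rho B$, where
\[
V^\flat(t)=\rho(t)\bigl(1-(t-t_j)\rho'(t_j)\bigr)Y+(t-t_j)\rho(t)\,y .
\]
The coefficient of $Y$ has derivative $O(r^{-2})$, and $V^\flat/\|V^\flat\|=\theta_1+O(\|y\|/\|Y\|)$. By (E2) and \eqref{slab}, the function $f=\|V^\flat\|$ satisfies
\begin{equation}\label{lip}
|f'|\le C\bigl(\|Y\|/r^2+|\ip y{\theta_1}|+\|y\|^2/\|Y\|\bigr)\le Cs .
\end{equation}
The slope of $\chi$ on this segment is $o(1)$. Put $f^*=\max(f(t_j),f(t_{j+1}))$, so that $f^*>\chi_0$.

\emph{Step 4: lowering the rest of $U$.} Consider the $\chi(t_i)$ with $|i-j|<W$ and $i\ne j,j+1$. Their conditional means are within $O(1)$ of convex combinations of $\chi(t_{j\pm W})$, $\chi(t_j)$ and $\chi(t_{j+1})$, so they are at most $\chi(t_j)+C$. Their covariance matrix has fixed size and eigenvalues in $[c,C]$. With probability at least $c$, all of them are at most $\chi(t_j)-1$ and all means in $U$ are $O(\log n)$. Fix such values.

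The slope of $\chi$ is then at least $1/A$ on segment $j$ and at most $-1/A+o(1)$ on segment $j+2$. So $\Delta_j,\Delta_{j+1}\ge1/(2A)$. If the completed configuration is tame and $t\in U$ is at distance $h>0$ from segment $j+1$, then \eqref{lin} gives
\[
\|V(t)\|\le f^*-ch+C\nu\sqrt h\le f^*+C\nu^2=f^*+o\bigl(\sqrt{x/\delta}\bigr).
\]
The last step uses $\nu^2=(\log^2n)/\delta$ and $x\delta=n^{2\gamma'+o(1)}$.

\emph{Step 5: the errors.} With probability $1-o(1)$ the bridge satisfies $\|B(t)-B(t')\|\le\nu\sqrt{|t-t'|}$ for all $t,t'$, and then the configuration is tame. At points of segment $j+1$ within $3x/2$ of an end, we then have
\[
\|V(t)\|=f(t)+\ip{B(t)}\theta+o\bigl(\sqrt{x/\delta}\bigr).
\]
By \eqref{lip}, $f$ varies by at most $Csx=C\sqrt{x/\delta}$ over this distance. Choose a grid point $t^*$ of the segment at distance between $6x/5$ and $3x/2$ from an end where $f=f^*$.

The process $\ip B\theta$ is a sampled Brownian bridge with variance rate $\ip{\Sigma\theta}\theta/\delta$, on an interval of length at least $3x$. By Brownian scaling and the Markov property, for any constant $C'$ the following event has probability bounded below: $\ip B\theta\le\sqrt{x/\delta}$ within $x$ of both ends, and $\ip{B(t^*)}\theta\ge C'\sqrt{x/\delta}$. For large $C'$, $\|V(t^*)\|$ then exceeds $\|V(t)\|$ for every $t$ that is outside the segment or within $x$ of its ends. So the cut of $I$ is spoiled and lies in segment $j+1$. Multiplying the probabilities from Steps 2--5 gives \eqref{switch}.
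\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Lemmas \ref{screen} and \ref{upper} give (i), and Lemma \ref{miss} gives (iii). For the first sentence of (iv), take $\gamma_1\in(\omega/\alpha,\gamma)$ close to $\omega/\alpha$. By (i), w.h.p.\ both thresholds $n^{\gamma_1}$ and $\xi_n$ give exactly $m$ estimates. The outputs are nested, so they coincide. Lemma \ref{screen} at the smaller threshold gives $\mathcal B_n(\xi_n)$ and the stated rate.

For the remaining statements we use Cases I and II for Theorem \ref{thm1}. For Theorem \ref{thm2} we use Case III if $d\ge2$ and Case I if $d=1$. If every change point is within $1/4$ of an accepted cut, then all spoiled cuts are accepted. Indeed, the node of a cut that is not accepted lies in a leaf, and the node of a spoiled cut contains a change point at distance more than $1$ from its ends.

Let $0<\gamma'<\min(\omega/\alpha,(1-\omega)/2)$. Lemma \ref{lower} applies with $x=n^{2\gamma'}/\delta$, and a spoiled cut $\tau$ within $1/4$ of $t_i$ satisfies
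\begin{equation}\label{far}
\Delta_i^2|\tau-t_i|\ge n^{2\gamma'}/(4A^2\delta).
\end{equation}
Taking $\gamma'$ close to $\omega/\alpha$ gives the lower bound in (iv). For (ii), take $\gamma'$ slightly larger than $\gamma$. By \eqref{far}, none of the $m$ accepted cuts supplied by Lemma \ref{screen} is spoiled. So $\hat m-m$ is at least the number of spoiled cuts, and (ii) follows.

Finally, let $\omega/\alpha>\gamma_+$. If $d=\infty$, apply Lemma \ref{lower} with $x=1/3$, for which $\gamma'=(1-\omega)/2=\gamma_+$. W.h.p.\ there is a spoiled cut. On $\mathcal B_n(\xi)$, for any $\xi$, it would be accepted, although it is at least $1/3$ from every change point. This is impossible.

If $d<\infty$, choose
\[
\max(0,\gamma_+)<\gamma_1<\gamma'<\min(\omega/\alpha,(1-\omega)/2).
\]
By Lemma \ref{miss} and monotonicity, w.h.p.\ all $\xi\ge n^{\gamma_1}$ fail. W.h.p.\ there is also a spoiled cut $\tau$ for $x=n^{2\gamma'}/\delta$. Suppose $\mathcal B_n(\xi)$ holds with $\xi<n^{\gamma_1}$. Then $\tau$ is the only accepted cut within $1/4$ of some $t_i$, so $t_i$ is interior to a leaf $I$ with $r_I(t_i)=|\tau-t_i|$. By \eqref{second}, $\Delta_i^2|\tau-t_i|\le Cn^{2\gamma_1}/\delta$. This contradicts \eqref{far} and proves (v).
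\end{proof}

\end{document}
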